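\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator*{\Res}{Res}

\title{A universal calibration law for the probabilistic Taylor expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probabilistic Taylor expansion attaches a Gaussian process error bar to the Taylor polynomial.
We determine how this error bar compares with the true remainder of an arbitrary analytic function that is not entire.
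We prove that, at a random expansion point and along a set of orders of upper density one, consecutive derivatives of every such function are asymptotically a geometric sequence times a single cosine with uniform phase.
Consequently, if both kernel parameters are estimated by restricted maximum likelihood from the highest derivatives, the mean squared standard score near the expansion point can be brought arbitrarily close to one, and so can the coverage of the 95\% credible band.
The function need not be self-similar or belong to the Hilbert space of the kernel.
If only the amplitude of the exponential kernel is estimated, the coverage tends to zero.
\end{abstract}

\section{Introduction}

A numerical method built on the Taylor polynomial $T_{n,a}(x) = \sum_{p=0}^n f^{(p)}(a)(x-a)^p/p!$ has to guess the size of the remainder from the derivatives that it has computed.
\citet{KCTS} turned this guess into statistical inference.
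Give $f$ a Gaussian process prior whose mean is a polynomial of degree at most $n$ and whose covariance is the \emph{Taylor kernel}
\begin{equation} \label{eq:kernel}
  K_a(x,y) = \sigma^2 \sum_{p=0}^\infty \frac{c_p \lambda^p}{(p!)^2} (x-a)^p (y-a)^p, \qquad c_p > 0.
\end{equation}
Under this prior the derivatives $f^{(p)}(a)$ are independent with variances $\sigma^2 c_p \lambda^p$.
Conditioning on those of order at most $n$ therefore gives the posterior mean $T_{n,a}$ and the posterior variance
\begin{equation} \label{eq:variance}
  P_{n,a}(x,x) = \sigma^2 \sum_{p > n} \frac{c_p \lambda^p}{(p!)^2} (x-a)^{2p}.
\end{equation}
Since the mean is classical, the value of the construction rests on the variance.
Once the parameters have been estimated, one would like the \emph{standard score}
\begin{equation} \label{eq:score}
  Z(x) = \frac{\lvert f(x) - T_{n,a}(x) \rvert}{P_{n,a}(x,x)^{1/2}}
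\end{equation}
to have mean square close to one, and to rarely exceed $1.96$, when $f$ is a fixed function rather than a draw from the prior.

At a prescribed expansion point this cannot be guaranteed.
Apart from a growth condition, the Taylor coefficients of an analytic function are arbitrary, so those that have been seen say nothing about the next one.
\citet[Sec.~2.4]{KCTS} make this observation, and their error bound accordingly involves a Hilbert space norm of $f$ that cannot be computed from the data and may be infinite.

This paper shows that the obstruction concerns only exceptional expansion points and orders.
Let $f$ be real-analytic on a compact interval $I$ and suppose, for the moment, that its analytic continuation has a pole or a branch point somewhere.
Its other singularities, including those nearest to $I$, may be of any kind.
Draw $a$ uniformly from $I$ and $n$ uniformly from $\{0, \ldots, N-1\}$.
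We prove that, as $N \to \infty$, the derivatives of orders near $n$ take the form
\begin{equation} \label{eq:informal}
  f^{(n+j)}(a) \approx \text{constant} \times (Nr)^j \cos(j\theta + \varphi), \qquad j = 0, \pm 1, \pm 2, \ldots,
\end{equation}
where the phase $\varphi$ is uniform and independent of $(r,\theta)$.
That is, they look as if they came from one real pole or one conjugate pair of poles.
This rigidity lets us compute the limit law of the standard score.

\subsection{Related Literature}

Coverage theorems for adaptive credible sets in nonparametric regression usually restrict the truth by a self-similarity or polished tail condition \citep{Szabo2015}.
For noiseless data, \citet{Karvonen2020} show that Sobolev kernels with an estimated amplitude become overconfident at most slowly; see also \citet{Wang2021} and \citet{Naslidnyk2023}.
Parameter estimation for the Gaussian kernel is studied for deterministic functions by \citet{XuStein2017} and \citet{Pramanick2026}, and for a correctly specified model by \citet{Qaqish2026}.
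\citet{KarvonenOates2026} warn against this kernel because its posterior variance decays so fast.
Bayesian intervals for the remainder of a power series are also used in particle physics \citep{Cacciari2011}.
We know of no earlier result that gives exact calibration for every non-entire analytic function.

For meromorphic functions, \eqref{eq:informal} follows from Darboux's method, which also underlies the theorem of \citet{Polya1922} on zeros of successive derivatives.
A conjugate pair of singularities is the working model in the step size control of \citet{Corliss1982} and in the series analysis of \citet{Mercer1990}.
The idea that repeated differentiation produces cosines universally is due to \citet{Berry2005} and \citet{FarmerRhoades2005}.
It has been proved for the Riemann $\Xi$-function \citep{Ki2006}, for a random function with Poisson zeros \citep{Pemantle2017}, and for a class of even entire functions with real zeros \citep{Campbell2024}.
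Those results concern all large orders.
Ours concerns most orders and most points, but assumes nothing about the zeros of $f$ or the nature of its singularities.

Several of our tools are classical.
Lemma~\ref{lem:logder} is a relative of Nevanlinna's lemma on the logarithmic derivative and of the inequalities of \citet{Macintyre1940}.
The proof of Theorem~\ref{thm:blocks} uses Ostrowski's overconvergence argument and the central index of Wiman--Valiron theory.
Passing from a fixed object to a stationary process by averaging over shifts is the correspondence principle of \citet{Furstenberg1977}.
That a heuristic error control can be justified by discarding a small set of inputs was shown for initial value solvers by \citet{Stuart1997}.

\subsection{Contributions}

Section~\ref{sec:universal} proves~\eqref{eq:informal}; the precise statement is Theorem~\ref{thm:universal}.
It holds as $N \to \infty$ if $f$ has a pole, an essential singularity or a branch point, and along a subsequence for every $f$ that is not entire.
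On shorter ranges of orders it holds for every $f$ that is not entire of exponential type.

Section~\ref{sec:estimation} contains the statistical results.
On the basis of a first-order calculation, \citet[Sec.~3.3]{KCTS} advise against estimating $\sigma$ and $\lambda$ together, and in their examples they fix $\lambda$.
At high orders the advice has to be reversed.
Theorem~\ref{thm:fixed} shows that the exponential kernel with fixed $\lambda$ has asymptotic coverage zero for every non-entire function.
Theorem~\ref{thm:score} gives the limit law of the standard score when both parameters are estimated from the $k$ highest derivatives.
Theorem~\ref{thm:calibration}, our main statistical result, shows that for most large $k$ this estimator is calibrated, with a choice of $k$ that does not depend on $f$ or on the kernel.
Section~\ref{sec:multi} treats functions of several variables, and Section~\ref{sec:examples} shows that the results are sharp in two respects.

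\subsection{Notation}

Throughout, $I \subset \R$ is a compact interval of positive length and $f$ is real-valued and analytic in a neighbourhood of $I$.
We write $\Omega_s = \{ z \in \CC : \operatorname{dist}(z,I) < s \}$.
In Section~\ref{sec:bounds}, $C$ denotes positive constants that depend only on $I$ and on a width $\delta$.
An entire function $G$ is of \emph{exponential type} if $G(z) = O(e^{\tau \lvert z \rvert})$ for some $\tau > 0$, and of \emph{minimal type} if this holds for every $\tau > 0$.

\section{High Derivatives at a Random Expansion Point} \label{sec:universal}

In this section we specify the orders over which we average, bound the remainder outside a small set of expansion points, and identify the limit law of the derivatives.

\subsection{Admissible Blocks of Orders}

Let $N$ run through an infinite set of positive integers and let $M = M(N)$ be non-negative integers.
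We call the blocks $\{M, \ldots, M+N-1\}$ \emph{admissible} if there are $\delta \in (0,1]$ and $A \geq e$ such that $f$ is holomorphic on $\Omega_{4\delta}$ and, for all large $N$ in the set,
\begin{equation} \label{eq:admissible}
  0 < \sup_{\Omega_{4\delta}} \lvert f^{(M)} \rvert \leq A^N \max_I \frac{\lvert f^{(M+N)} \rvert}{N!}.
\end{equation}
The main case is $M = 0$.
Then~\eqref{eq:admissible} says only that the $N$th Taylor coefficient is not superexponentially small on the whole of $I$.

\begin{theorem} \label{thm:blocks}
Admissible blocks exist in each of the following cases.
\begin{itemize}
\item[(i)] If the analytic continuation of $f$ is multivalued or has a non-removable isolated singularity, one may take $M = 0$ and all $N$.
\item[(ii)] If $f$ is not entire, one may take $M = 0$ and infinitely many $N$.
\item[(iii)] If $f$ is entire but not of exponential type, one may take infinitely many $N$ and suitable $M(N)$.
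\end{itemize}
\end{theorem}

\begin{proof}
Part (ii) follows from the Cauchy--Hadamard formula at any point of $I$.

For (i), suppose that $\max_I \lvert f^{(N)}/N! \rvert^{1/N} \to 0$ along a subsequence.
On the unbranched Riemann surface of $f$, the subharmonic functions $N^{-1} \log \lvert f^{(N)}/N! \rvert$ are locally uniformly bounded above by Cauchy's estimate.
Along the subsequence they tend to $-\infty$ uniformly on $I$, and hence, by the two-constants theorem, locally uniformly on the surface.
Integrating along a path on the surface from $a \in I$ to $z$ gives
\[
  f(z) - T_{N-1,a}(z) = \frac{1}{(N-1)!} \int_a^z f^{(N)}(w) (z-w)^{N-1} \, dw \to 0
\]
locally uniformly.
Thus $f$ is a limit of polynomials on its entire Riemann surface, so it is single-valued.
Polynomials that converge uniformly on a circle converge inside it, so every isolated singularity is removable.
This contradicts the hypothesis.

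For (iii), fix $a \in I$ and put $u_p = \lvert f^{(p)}(a) \rvert / p!$.
Let $\nu = \nu(R)$ be the largest index that maximises $u_p R^p$.
The derivative of $\log \max_p u_p R^p$ is $\nu(R)/R$ almost everywhere.
Because $f$ is not of exponential type, $\nu/R \to \infty$ along some sequence $R \to \infty$.
Set $N = \lfloor \nu/R \rfloor$, $M = \nu - N$, $\delta = 1$ and $\ell = \lvert I \rvert + 4$.
From $u_p \leq u_\nu R^{\nu - p}$ we get, for $R \geq 2\ell$,
\[
  \sup_{\Omega_4} \lvert f^{(M)} \rvert \leq \sum_{j=0}^\infty \frac{(M+j)!}{j!} u_{M+j} \ell^j \leq M! \, u_\nu R^N (1 - \ell/R)^{-M-1} \leq M! \, u_\nu R^N e^{2\ell(N+1)}.
\]
On the other hand, $\lvert f^{(\nu)}(a) \rvert / N! = M! \, u_\nu \binom{\nu}{N} \geq M! \, u_\nu (\nu/N)^N \geq M! \, u_\nu R^N$.
This gives~\eqref{eq:admissible}.
\end{proof}

From now on we fix admissible blocks.
Unless stated otherwise, \emph{$a$ is uniform on $I$ and $n$ is independent of $a$ and uniform on $\{M, \ldots, M+N-1\}$}.
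Limits are taken as $N \to \infty$ through the given set.
The function $f$ is deterministic.
It is not a polynomial, so almost surely none of its derivatives vanishes at $a$.

\subsection{Error Bounds} \label{sec:bounds}

For a holomorphic function $g$ with $g(a) \neq 0$, define
\[
  g^*(a) = \sup_{w \in \CC, \; 0 < \lvert w \rvert \leq \delta} \frac{1}{\lvert w \rvert} \log \biggl\lvert \frac{g(a+w)}{g(a)} \biggr\rvert.
\]
Letting $w \to 0$ shows that $g^*(a) \geq \lvert g'(a)/g(a) \rvert$.
We use the classical weak-type inequality for Cauchy integrals \citep[Chs.~I and~III]{Garnett2007}.
It states that, for a finite positive measure $\mu$ on $\R$ and the cones $\Gamma_x = \{ z : \Im z > 0, \ \lvert \Re z - x \rvert \leq \Im z \}$,
\begin{equation} \label{eq:weak}
  \operatorname{Leb} \biggl\{ x \in \R : \sup_{z \in \Gamma_x} \biggl\lvert \int \frac{d\mu(y)}{z-y} \biggr\rvert > t \biggr\} \leq \frac{C \mu(\R)}{t} \quad \text{ for all } \quad t > 0.
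\end{equation}

\begin{lemma} \label{lem:logder}
Let $g$ be holomorphic with $\lvert g \rvert \leq 1$ on $\Omega_{3\delta}$ and $\max_I \lvert g \rvert \geq e^{-m}$, where $m \geq 1$.
Then $\E \log \lvert g(a) \rvert \geq -Cm$ and $\Prob(g^*(a) > t) \leq Cm/t$ for all $t > 0$.
\end{lemma}

\begin{proof}
Let $\chi$ map $\Omega_{3\delta}$ conformally onto the unit disc and put $B_y(z) = (\chi(z) - \chi(y))/(1 - \overline{\chi(y)}\chi(z))$.
For $y, z \in \Omega_{2\delta}$ we have $\lvert B_y(z) \rvert \leq e^{-1/C}$ and $C^{-1} \leq \lvert B_y(z)/(z-y) \rvert \leq C$.
Let $z_1, \ldots, z_\nu$ be the zeros of $g$ in $\Omega_{2\delta}$, with multiplicity, and let $B = \prod_i B_{z_i}$.
By the maximum principle, $\lvert g/B \rvert \leq 1$.
Evaluating at a point $a_0 \in I$ with $\lvert g(a_0) \rvert \geq e^{-m}$ gives $\nu \leq Cm$.
The function $-\log \lvert g/B \rvert$ is non-negative and harmonic on $\Omega_{2\delta}$, and is at most $m$ at $a_0$.
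Harnack's inequality and the gradient estimate for harmonic functions yield
\begin{equation} \label{eq:riesz}
  \log \lvert g(z) \rvert = U(z) + \sum_{i=1}^\nu \log \lvert z - z_i \rvert, \quad \text{ where } \quad \lvert U \rvert + \lvert \nabla U \rvert \leq Cm \text{ on } \overline{\Omega}_\delta.
\end{equation}
Integration over $I$ proves the first claim.

For the second, move the zeros to the closed lower half-plane by setting $z_i' = \Re z_i - \ii \lvert \Im z_i \rvert$, and let $Q(z) = \prod_i (z - z_i')$.
Given $w$, put $w' = \Re w + \ii \lvert w \rvert$.
Then $\lvert a - z_i \rvert = \lvert a - z_i' \rvert$ and $\lvert a + w - z_i \rvert \leq \lvert a + w' - z_i' \rvert$.
The segment $(a, a+w']$ lies in $\Gamma_a$ and has length at most $\sqrt{2} \lvert w \rvert$.
Hence~\eqref{eq:riesz} gives
\[
  g^*(a) \leq Cm + \sqrt{2} \sup_{\Gamma_a} \lvert Q'/Q \rvert.
\]
For $\Im z > 0$, Poisson's formula writes $1/(z - z_i')$ as the Cauchy integral of a probability measure on $\R$, which is a point mass if $z_i'$ is real.
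So $Q'/Q$ is the Cauchy integral of a measure of mass $\nu$.
Now~\eqref{eq:weak} proves the claim for $t \geq 2Cm$.
For smaller $t$ it is trivial after enlarging the constant.
\end{proof}

We apply this to every derivative in the block.
Define
\[
  L_p = \frac{(f^{(p)})^*(a)}{N} \quad \text{ and } \quad X_p = \log \biggl\lvert \frac{f^{(p+1)}(a)}{N f^{(p)}(a)} \biggr\rvert.
\]

\begin{lemma} \label{lem:tight}
If~\eqref{eq:admissible} holds, then for all $t > 0$,
\begin{equation} \label{eq:tight}
  \max_{M \leq p \leq M+N} \Prob(L_p > t) \leq \frac{C \log A}{t} \quad \text{ and } \quad \frac{1}{N} \sum_{p=M}^{M+N-1} \E \lvert X_p \rvert \leq C \log A.
\end{equation}
\end{lemma}

\begin{proof}
Scale $f$ so that $\sup_{\Omega_{4\delta}} \lvert f^{(M)} \rvert = 1$ and put $g_i = \delta^N f^{(M+i)}/i!$ for $0 \leq i \leq N$.
Cauchy's estimate gives $\lvert g_i \rvert \leq 1$ on $\Omega_{3\delta}$.
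We have $g_N = (i!/N!) \, g_i^{(N-i)}$.
By~\eqref{eq:admissible}, Cauchy's estimate and the two-constants theorem,
\[
  (\delta/A)^N \leq \max_I \lvert g_N \rvert \leq \delta^{-N} \sup_{\Omega_\delta} \lvert g_i \rvert \leq \delta^{-N} \Bigl( \max_I \lvert g_i \rvert \Bigr)^{1/C}.
\]
Thus Lemma~\ref{lem:logder} applies to each $g_i$ with $m = CN \log A$, which proves the first bound.
Since $X_p \leq \log L_p$, it follows that $\E \max\{X_p, 0\} \leq C \log A$.
The sum of the $X_p$ telescopes:
\[
  \sum_{p=M}^{M+N-1} X_p = \log \biggl\lvert \frac{f^{(M+N)}(a)}{N^N f^{(M)}(a)} \biggr\rvert \geq \log \lvert g_N(a) \rvert - N.
\]
By Lemma~\ref{lem:logder} its expectation is at least $-CN \log A$.
The second bound follows from $\lvert X_p \rvert = 2\max\{X_p,0\} - X_p$.
\end{proof}

The next theorem gives a bound for the remainder in terms of an observed derivative.
It holds for each individual order in the block.
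By Lemma~\ref{lem:tight}, its hypothesis fails on a fraction $O(1/t)$ of the expansion points.

\begin{theorem} \label{thm:bound}
Let $t \geq 2/\delta$ and suppose that $L_n, L_{n+1} \leq t$.
If $0 < \lvert x - a \rvert \leq \min\{\delta/2, (n+1)/(2tN)\}$, then
\begin{equation} \label{eq:first-term}
  f(x) - T_{n,a}(x) = \frac{f^{(n+1)}(a)}{(n+1)!} (x-a)^{n+1} (1 + \epsilon), \quad \text{ where } \quad \lvert \epsilon \rvert \leq \frac{11 \, tN}{n+1} \lvert x - a \rvert.
\end{equation}
In particular, $\lvert f(x) - T_{n,a}(x) \rvert \leq 7tN \lvert f^{(n)}(a) \rvert \lvert x-a \rvert^{n+1}/(n+1)!$.
\end{theorem}

\begin{proof}
Put $\mu = tN$, $h = x - a$ and $F(w) = f^{(n+1)}(a+w)/f^{(n+1)}(a)$.
Then $\lvert F(w) \rvert \leq e^{\mu \lvert w \rvert}$ for $\lvert w \rvert \leq \delta$.
Cauchy's estimate on circles of radius $1/\mu$ gives $\lvert F'(w) \rvert \leq e \mu e^{\mu \lvert w \rvert}$ for $\lvert w \rvert \leq \delta/2$.
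The integral form of the remainder says that $1 + \epsilon$ is the mean of $F(hV)$, where $V$ has density $(n+1)(1-v)^n$ on $[0,1]$.
This variable is stochastically smaller than an exponential variable of rate $n+1$.
Therefore
\[
  \lvert \epsilon \rvert \leq e \mu \lvert h \rvert \int_0^\infty v e^{\mu \lvert h \rvert v} (n+1) e^{-(n+1)v} \, dv = \frac{e \mu \lvert h \rvert (n+1)}{(n+1-\mu \lvert h \rvert)^2} \leq \frac{4e \mu \lvert h \rvert}{n+1}.
\]
The last claim follows from $\lvert \epsilon \rvert \leq 6$ and $\lvert f^{(n+1)}(a) \rvert \leq N L_n \lvert f^{(n)}(a) \rvert$.
\end{proof}

\subsection{A Universal Limit Law}

Changing $n$ by one, or $a$ by $O(1/N)$, hardly changes the law of $(a,n)$.
Any limit of the normalised derivatives thus has two symmetries, and we first classify the random sequences that have both.
Let $\D$ be the shift $(\D y)_j = y_{j+1}$ on sequences indexed by $\Z$.
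For a sequence of at most exponential growth, set $(e^{s\D} y)_j = \sum_{i \geq 0} y_{j+i} s^i/i!$.
If $y_0 \neq 0$, write $[y] = y/y_0$.

\begin{lemma} \label{lem:rigid}
Let $b = (b_j)_{j \in \Z}$ be a random sequence of non-zero real numbers with $b_0 = 1$ and $\E \bigl\lvert \log \lvert b_1 \rvert \bigr\rvert < \infty$.
Suppose that $[\D b]$ has the law of $b$.
Then $b$ has at most exponential growth.
Suppose also that, for each $s \in \R$, the sequence $[e^{s\D} b]$ is almost surely defined and has the law of $b$.
Then, possibly on an enlarged probability space,
\begin{equation} \label{eq:cosine}
  b_j = r^j \, \frac{\cos(j\theta + \varphi)}{\cos \varphi} \quad \text{ for all } \quad j \in \Z,
\end{equation}
where $r \in (0,\infty)$ and $\theta \in [0,\pi]$ are random, and $\varphi$ is uniform on $[0,\pi)$ and independent of $(r,\theta)$.
\end{lemma}

\begin{proof}
The first symmetry will confine the spectrum of $b$ to a circle, and the second to a vertical line.

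\emph{Step 1: Growth under the shift.}
The sequence $\log \lvert b_{j+1}/b_j \rvert$, $j \in \Z$, is stationary and integrable.
Its forward and backward averages have the same limit by Birkhoff's theorem.
Hence there is a random $r = r(b) \in (0,\infty)$ such that $j^{-1} \log \lvert b_j \rvert \to \log r$ as $j \to \pm\infty$.
For $\varepsilon \in \{1, \frac12, \frac13, \ldots\}$, let $\mathcal{X}_\varepsilon$ be the Banach space of complex sequences with the norm
\[
  \lVert y \rVert_\varepsilon = \sup_{j \in \Z} \lvert y_j \rvert \, r^{-j} e^{-\varepsilon \lvert j \rvert}.
\]
Then $b$ lies in every $\mathcal{X}_\varepsilon$, and on this space $\lVert \D \rVert \leq re^\varepsilon$ and $\lVert \D^{-1} \rVert \leq e^\varepsilon/r$.
In particular, $e^{s\D} b$ lies in every $\mathcal{X}_\varepsilon$.
Letting $j \to \infty$ and $j \to -\infty$ shows that $r([e^{s\D} b]) = r(b)$ almost surely.

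\emph{Step 2: Growth under translation.}
The map $\tau(b) = [e^{\D} b]$ is invertible and preserves both $r$ and the law of $b$.
The function $\log(\lVert e^{\D} b \rVert_\varepsilon / \lVert b \rVert_\varepsilon)$ is at most $re^\varepsilon$ in modulus.
We may therefore apply Birkhoff's theorem to it on each invariant set $\{r \leq R\}$.
Since $s \mapsto \log \lVert e^{s\D} b \rVert_\varepsilon$ is Lipschitz, we obtain a random $\alpha \in \R$ such that
\begin{equation} \label{eq:alpha}
  s^{-1} \log \lVert e^{s\D} b \rVert_\varepsilon \to \alpha \quad \text{ as } \quad s \to \pm\infty.
\end{equation}
The limit does not depend on $\varepsilon$.
Indeed, $\log(\lVert e^{m\D} b \rVert_\varepsilon / \lVert e^{m\D} b \rVert_{\varepsilon'})$ is a fixed function of $\tau^m(b)$, so after division by $m$ it tends to zero in probability.

\emph{Step 3: The spectrum has at most two points.}
Fix a realisation for which Steps 1 and 2 hold and define
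\[
  y(w) =
  \begin{cases}
    \sum_{j \geq 0} w^{-j-1} \D^j b & \text{ if } \lvert w \rvert > r, \\
    -\sum_{j \geq 1} w^{j-1} \D^{-j} b & \text{ if } \lvert w \rvert < r, \\
    \int_0^\infty e^{-sw} e^{s\D} b \, ds & \text{ if } \Re w > \alpha, \\
    -\int_{-\infty}^0 e^{-sw} e^{s\D} b \, ds & \text{ if } \Re w < \alpha.
  \end{cases}
\]
The series converge in $\mathcal{X}_\varepsilon$ for small $\varepsilon$.
By~\eqref{eq:alpha}, the integrals converge in every $\mathcal{X}_\varepsilon$.
Each of the four expressions solves $(w - \D) y = b$.
Whenever two of the cases overlap we have $\lvert w \rvert \neq r$, so that $w - \D$ is invertible on $\mathcal{X}_\varepsilon$ for small $\varepsilon$ and the two expressions agree.
The coordinate $y_0(w)$ is therefore a single-valued holomorphic function outside
\[
  \Sigma = \{ w \in \CC : \lvert w \rvert = r, \ \Re w = \alpha \}.
\]
This set has at most two points and is symmetric about the real axis.
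Integrate $w^j y_0(w)$ over the boundary of the annulus $r/2 < \lvert w \rvert < 2r$ and use the two series.
This gives
\begin{equation} \label{eq:residues}
  b_j = \sum_{\xi \in \Sigma} \Res_{w = \xi} w^j y_0(w) \quad \text{ for all } \quad j \in \Z.
\end{equation}
In particular, $\Sigma$ is not empty.
Summing~\eqref{eq:residues} against $s^j/j!$ over $j \geq 0$, we find
\begin{equation} \label{eq:decomposition}
  (e^{s\D} b)_0 = \sum_{\xi \in \Sigma} e^{\xi s} G_\xi(s), \quad \text{ where } \quad G_\xi(s) = \Res_{w = \xi} e^{s(w - \xi)} y_0(w).
\end{equation}
Each $G_\xi$ is entire of minimal type, because the residue can be computed on arbitrarily small circles.
As $b$ is real, $G_{\bar\xi}(s) = \overline{G_\xi(\bar s)}$.
As $b_0 = 1$, no $G_\xi$ vanishes identically.

\emph{Step 4: The singularities are simple poles.}
A representation~\eqref{eq:decomposition} with non-zero coefficients of minimal type is unique.
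To see this, note that the Borel transform of $e^{\xi s} G(s)$ is holomorphic outside $\{\xi\}$ and vanishes at infinity.
The terms thus correspond to the principal parts of the Borel transform of their sum.
Let $\xi$ be the point of $\Sigma$ with $\Im \xi \geq 0$.
By uniqueness, replacing $b$ by $\tau^m(b)$ leaves $\xi$ unchanged and replaces $G_\xi$ by a non-zero multiple of $G_\xi(\cdot + m)$.

Let $E_R$ be the event that $G_\xi$ has a zero of modulus less than $R$.
By Birkhoff's theorem, almost every $b \in E_R$ returns to $E_R$ with positive frequency under $\tau$.
For such $b$, the function $G_\xi$ has a zero within distance $R$ of each integer in a set of positive density.
But by Jensen's formula, a non-zero function of minimal type has only $o(t)$ zeros in the disc of radius $t$.
Hence $\Prob(E_R) = 0$ for every $R$.
So $G_\xi$ almost surely has no zeros, and Hadamard's factorisation theorem shows that it is constant.
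This means that the singularities of $y_0$ are simple poles.
By~\eqref{eq:residues}, $b_j = \Re(\gamma \xi^j)$ for some $\gamma$ with $\Re \gamma = 1$.
Writing $\xi = re^{\ii\theta}$ and $\gamma = e^{\ii\varphi}/\cos\varphi$ gives~\eqref{eq:cosine}.

\emph{Step 5: The phase is uniform.}
If $\theta \in \{0,\pi\}$, then~\eqref{eq:cosine} does not depend on $\varphi$, which we draw independently.
On the event $0 < \theta < \pi$, the map $b \mapsto [e^{s\D} b]$ fixes $(r,\theta)$ and adds $sr\sin\theta$ to $\varphi$ modulo $\pi$.
Let $\psi$ be a bounded function of $(r,\theta)$ that vanishes off this event and let $l \neq 0$ be an integer.
Then
\[
  \E[\psi \, e^{2\ii l\varphi}] = \E[\psi \, e^{2\ii l\varphi} e^{2\ii l s r \sin\theta}] \quad \text{ for all } \quad s \in \R.
\]
Averaging over $s \in [0,t]$ and letting $t \to \infty$ shows that the left side is zero.
\end{proof}

\begin{theorem} \label{thm:universal}
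Let the blocks be admissible and define
\[
  b_j^{N} = \frac{f^{(n+j)}(a)}{N^j f^{(n)}(a)} \quad \text{ for } \quad j \geq -n,
\]
with $b_j^N = 1$ for $j < -n$.
The laws of $b^N$ are tight in the product space $(\R \setminus \{0\})^\Z$.
Every subsequential limit is the law of a sequence of the form~\eqref{eq:cosine}, with $\varphi$ uniform on $[0,\pi)$ and independent of $(r,\theta)$.
\end{theorem}

\begin{proof}
Fix $j$.
With probability tending to one, $n+j$ lies in the block, and then $\log \lvert b_j^N \rvert$ is, up to sign, a sum of $\lvert j \rvert$ consecutive $X_p$.
Lemma~\ref{lem:tight} therefore shows that $(b^N, L_n)$ is tight.
Pass to a subsequence along which it converges in law to $(b,L)$.
By Fatou's lemma, $\E \bigl\lvert \log \lvert b_1 \rvert \bigr\rvert < \infty$.
The laws of $n$ and $n+1$ differ by $1/N$ in total variation, so $[\D b]$ has the law of $b$.

It remains to verify the second symmetry.
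By Skorokhod's theorem we may assume that the convergence is almost sure.
Put
\[
  F_j^N(s) = \frac{f^{(n+j)}(a + s/N)}{N^j f^{(n)}(a)}, \quad \text{ so that } \quad (F_j^N)' = F_{j+1}^N \quad \text{ and } \quad F_j^N(0) = b_j^N.
\]
We have $\lvert F_0^N(s) \rvert \leq e^{L_n \lvert s \rvert}$ for complex $\lvert s \rvert \leq \delta N$.
By Montel's theorem and the convergence of the Taylor coefficients, $F_0^N(s) \to (e^{s\D} b)_0$ locally uniformly on $\CC$.
Differentiation and integration give $F_j^N(s) \to (e^{s\D} b)_j$ for every $j \in \Z$.

Fix $s \in \R$.
The ratios $F_j^N(s)/F_0^N(s)$ form the sequence $b^N$ computed at $a + s/N$ instead of $a$.
The laws of these two points differ by $O(1/N)$ in total variation, so the ratios converge in law to $b$.
The entire function $(e^{s\D} b)_0$ is not identically zero, and hence $(e^{s\D} b)_j \neq 0$ for some $j \geq 0$.
If $(e^{s\D} b)_0$ vanished with positive probability, one of the ratios would therefore fail to be tight.
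Thus $[e^{s\D} b]$ is almost surely defined and has the law of $b$.
Lemma~\ref{lem:rigid} completes the proof.
\end{proof}

The law of $(r,\theta)$ may depend on $f$ and on the subsequence.
We shall see that calibration does not depend on it.

\section{Parameter Estimation} \label{sec:estimation}

Put $\varrho_p = c_{p+1}/((p+1)^2 c_p)$, so that consecutive terms of~\eqref{eq:variance} have the ratio $\lambda \varrho_p (x-a)^2$.
We call the kernel~\eqref{eq:kernel} \emph{regular} if
\begin{equation} \label{eq:regular}
  \lim_{p \to \infty} \frac{\varrho_{p+1}}{\varrho_p} = 1 \quad \text{ and } \quad \sup_{q \geq p \geq 0} \frac{\varrho_q}{\varrho_p} < \infty.
\end{equation}
The exponential ($c_p = p!$), Bessel ($c_p = 1$), Szeg\H{o} ($c_p = (p!)^2$) and Bergman ($c_p = (p+1)(p!)^2$) kernels are regular.
Throughout this section the kernel is regular and the blocks are admissible.

Given estimates $\hat\sigma$ and $\hat\lambda$, we insert them in~\eqref{eq:variance} and~\eqref{eq:score}, with $Z(x) = 0$ if the series diverges.
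The limit of the standard score at the expansion point is
\[
  Z_0 = \lim_{x \to a} Z(x) = \frac{\lvert f^{(n+1)}(a) \rvert}{(\hat\sigma^2 c_{n+1} \hat\lambda^{n+1})^{1/2}}.
\]
This number governs the score on a neighbourhood of $a$ that does not shrink as the order grows.

\begin{lemma} \label{lem:local}
If $\hat\lambda \varrho_n$ is bounded in probability, then for every $\eta > 0$,
\begin{equation} \label{eq:local}
  \lim_{h \to 0} \, \limsup_{N \to \infty} \, \Prob \biggl( \, \sup_{0 < \lvert x - a \rvert \leq h} \biggl\lvert \frac{Z(x)}{Z_0} - 1 \biggr\rvert > \eta \biggr) = 0.
\end{equation}
\end{lemma}

\begin{proof}
The variables $L_n$, $L_{n+1}$, $N/(n+1)$ and $\hat\lambda \varrho_n$ are bounded in probability.
Consider the event on which all four are at most $t$, where $t \geq 2/\delta$.
For small $h$, Theorem~\ref{thm:bound} shows that the remainder equals its first term times $1 + O(t^2 h)$.
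By~\eqref{eq:regular}, the series~\eqref{eq:variance} equals its first term times $1 + O(th^2)$.
Let $h \to 0$ and then $t \to \infty$.
\end{proof}

\subsection{Estimation of $\sigma$}

Suppose that the prior mean is zero and $\lambda$ is fixed.
The maximum likelihood estimate of the amplitude is \citep[Sec.~3.1]{KCTS}
\begin{equation} \label{eq:sigma}
  \hat\sigma^2 = \frac{1}{n+1} \sum_{p=0}^n W_p, \quad \text{ where } \quad W_p = \frac{f^{(p)}(a)^2}{c_p \lambda^p}.
\end{equation}
For the exponential and Bessel kernels, the resulting credible intervals miss every non-entire function, even if they are widened by a factor of $\sqrt{n}$.

\begin{theorem} \label{thm:fixed}
Suppose that $M = 0$ and $\varrho_p \to 0$.
Fix $\lambda > 0$ and estimate $\sigma$ by~\eqref{eq:sigma}.
Then for every $z > 0$,
\[
  \lim_{h \to 0} \, \limsup_{N \to \infty} \, \Prob \bigl( Z(x) \leq z\sqrt{n} \ \text{ for some } x \text{ with } 0 < \lvert x - a \rvert \leq h \bigr) = 0.
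\]
\end{theorem}

\begin{proof}
For $p < N$ we have $W_p/W_{p+1} = \lambda \varrho_p (p+1)^2 N^{-2} e^{-2X_p} \leq \lambda \varrho_p e^{2\lvert X_p \rvert}$.
Define
\[
  X^* = \max_{1 \leq j \leq n+1} \frac{1}{j} \sum_{p=n+1-j}^{n} \lvert X_p \rvert \quad \text{ and } \quad \epsilon_n = \Bigl( \sup_{p \geq 0} \varrho_p \cdot \sup_{p \geq n/2} \varrho_p \Bigr)^{1/2}.
\]
The Hardy--Littlewood maximal inequality for sequences and~\eqref{eq:tight} show that $X^*$ is bounded in probability.
At least half of the integers in $[n+1-j, n]$ are at least $n/2$.
Hence $W_{n+1-j}/W_{n+1} \leq (\lambda \epsilon_n e^{2X^*})^j$ for $1 \leq j \leq n+1$.
Since $\epsilon_n \to 0$ in probability,
\[
  \frac{n+1}{Z_0^2} = \sum_{j=1}^{n+1} \frac{W_{n+1-j}}{W_{n+1}} \to 0
\]
in probability.
Now apply Lemma~\ref{lem:local}.
\end{proof}

\subsection{Simultaneous Estimation of $\sigma$ and $\lambda$}

Fix an integer $k \geq 2$, which we call the \emph{window}, and let the prior mean be an unknown polynomial of degree at most $n-k$.
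This changes neither the posterior mean $T_{n,a}$ nor the formula~\eqref{eq:variance}.
Restricted maximum likelihood \citep{Patterson1971} uses the part of the data whose law does not involve the unknown mean, which here consists of the $k$ highest derivatives.
Thus $(\hat\sigma, \hat\lambda)$ minimises
\begin{equation} \label{eq:reml}
  \sum_{p=n-k+1}^{n} \biggl[ \frac{f^{(p)}(a)^2}{\sigma^2 c_p \lambda^p} + \log(\sigma^2 c_p \lambda^p) \biggr].
\end{equation}
When the derivatives are non-zero, this function is strictly convex and coercive in $(\log \sigma^2, \log \lambda)$.
The minimiser is then unique and continuous in the data.
On the event $n < k$, whose probability tends to zero, the estimates may be defined arbitrarily.

To describe the limit, fit the same model to a pure cosine.
Put $w_j = \cos^2(j\theta + \varphi)$, let $(S, \Lambda)$ minimise
\begin{equation} \label{eq:limit-reml}
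  \sum_{j=1-k}^{0} \biggl[ \frac{w_j}{S\Lambda^j} + \log(S\Lambda^j) \biggr], \quad \text{ and set } \quad \zeta_k(\theta,\varphi) = \biggl( \frac{w_1}{S\Lambda} \biggr)^{1/2}.
\end{equation}
For each $\theta$ this is defined and positive for all but finitely many $\varphi \in [0,\pi)$.
For example, $\zeta_2(\theta,\varphi) = \lvert 1 - \sin^2\theta/\cos^2\varphi \rvert$.

\begin{theorem} \label{thm:score}
Estimate $\sigma$ and $\lambda$ by minimising~\eqref{eq:reml}.
Then~\eqref{eq:local} holds and $\log Z_0$ is bounded in probability.
Along any subsequence on which $b^N$ converges to the law of~\eqref{eq:cosine}, the score $Z_0$ converges in law to $\zeta_k(\theta,\varphi)$.
\end{theorem}

\begin{proof}
Use the parameters $S_N = \sigma^2 c_n \lambda^n / f^{(n)}(a)^2$ and $\Lambda_N = \lambda c_{n+1}/(N^2 c_n)$.
Put $e_{n,j} = (c_{n+j}/c_n)(c_n/c_{n+1})^j$.
Up to an additive constant, \eqref{eq:reml} equals
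\[
  \sum_{j=1-k}^{0} \biggl[ \frac{(b_j^N)^2/e_{n,j}}{S_N \Lambda_N^j} + \log(S_N \Lambda_N^j) \biggr],
\]
and $Z_0 = \lvert b_1^N \rvert / (\hat{S}_N \hat\Lambda_N)^{1/2}$.
By~\eqref{eq:regular}, $e_{n,j} \to 1$ in probability for each $j$.
Theorem~\ref{thm:universal} and the continuous mapping theorem show that, along the subsequence,
\[
  (\hat{S}_N, \hat\Lambda_N, Z_0) \to \bigl( S/\cos^2\varphi, \ r^2\Lambda, \ \zeta_k(\theta,\varphi) \bigr)
\]
in law.
Every subsequence has a further subsequence of this kind, so $\log Z_0$ and $\hat\Lambda_N$ are bounded in probability.
Hence so is $\hat\lambda \varrho_n = \hat\Lambda_N N^2/(n+1)^2$, and Lemma~\ref{lem:local} applies.
\end{proof}

\subsection{Calibration}

Theorem~\ref{thm:score} shows that the posterior standard deviation has the same order of magnitude as the true error.
The limit does not involve the kernel, and it involves $f$ only through the law of $\theta$.
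The next lemma removes that dependence as well.
Define
\[
  \bar\zeta_k(\theta,\varphi) =
  \begin{cases}
    \sqrt{2} \, \lvert \cos(\theta + \varphi) \rvert & \text{ if } k \sin\theta \geq 1, \\
    1 & \text{ if } k \sin\theta < 1.
  \end{cases}
\]
In both cases $\bar\zeta_k \leq \sqrt{2}$, and the mean of $\bar\zeta_k^2$ over a uniform $\varphi$ is exactly one.

\begin{lemma} \label{lem:zeta}
Let $\varphi$ be uniform on $[0,\pi)$.
\begin{itemize}
\item[(i)] For each $\eta > 0$ there is $B > 1$ such that $\Prob(\lvert \zeta_k - \bar\zeta_k \rvert > \eta) \leq \eta$ for all $k \geq 2$ and $\theta \in [0,\pi]$ with $k\sin\theta \notin [1/B, B]$.
\item[(ii)] If $k \geq 4$, then $\zeta_k \leq 266$ wherever it is defined.
\end{itemize}
\end{lemma}

\begin{proof}
Put $x_j = (2j+k-1)/(2k)$.
The points $x_{1-k}, \ldots, x_0$ lie symmetrically in $(-\frac12, \frac12)$, their mean square is at least $1/16$, and $0 < x_1 < 1$.
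Write $S\Lambda^j = S' e^{-\beta x_j}$.
Minimising~\eqref{eq:limit-reml} first over $S'$ shows that
\[
  \zeta_k^2 = \frac{w_1 e^{\hat\beta x_1}}{\Psi(\hat\beta)}, \quad \text{ where $\hat\beta$ minimises } \quad \Psi(\beta) = \frac{1}{k} \sum_{j=1-k}^0 w_j e^{\beta x_j}.
\]

(i) Let $\Psi_0(\beta) = k^{-1} \sum_{j=1-k}^0 e^{\beta x_j}$, so that $\Psi_0(0) = 1$ and $\Psi_0(\beta) \geq 1 + \beta^2/32$.
Suppose that $\lvert \Psi/c - \Psi_0 \rvert \leq \epsilon < 1/64$ on $[-1,1]$ for some $c > 0$.
Then $\Psi(\pm 1) > \Psi(0)$, so $\lvert \hat\beta \rvert < 1$ by convexity.
Comparison with $\Psi(0)$ gives $\hat\beta^2 \leq 64\epsilon$ and $\lvert \Psi(\hat\beta)/c - 1 \rvert \leq \epsilon$.
Hence
\begin{equation} \label{eq:stability}
  \zeta_k^2 = \frac{w_1}{c} \bigl( 1 + O(\sqrt{\epsilon}) \bigr),
\end{equation}
with an absolute implied constant.

We have $w_j = \frac12 + \frac12 \cos(2j\theta + 2\varphi)$, and the partial sums of these cosines are bounded by $1/\sin\theta$.
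By Abel summation, \eqref{eq:stability} applies with $c = 1/2$ and $\epsilon = O(1/(k\sin\theta))$.
This settles the case $k\sin\theta > B$.
We also have $\lvert w_j - \cos^2\varphi \rvert \leq \lvert \sin j\theta \rvert \leq k\sin\theta$ for $\lvert j \rvert \leq k$.
So~\eqref{eq:stability} applies with $c = \cos^2\varphi$ and $\epsilon = O(k\sin\theta/\cos^2\varphi)$, and $w_1/c - 1$ obeys the same bound.
Discarding the phases with $\lvert \cos\varphi \rvert < \eta$ settles the case $k\sin\theta < 1/B$.

(ii) Put $y_j = \cos(j\theta + \varphi)(S\Lambda^j)^{-1/2}$ and $\rho = \Lambda^{-1/2}$, so that $\zeta_k = \lvert y_1 \rvert$.
The likelihood equations are $\sum_{j=1-k}^0 y_j^2 = k$ and $\sum_{j=1-k}^0 x_j y_j^2 = 0$.
Moreover,
\begin{equation} \label{eq:recurrence}
  y_{j+2i} - 2\rho^i \cos(i\theta) \, y_{j+i} + \rho^{2i} y_j = 0 \quad \text{ for all } \quad i, j \in \Z.
\end{equation}
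Let $q = \max\{1, \lfloor k/8 \rfloor\}$ and $s = \sum_{j=1-k}^{-2q} y_j^2$.
Then $q \geq k/16$, and $x_j \geq 1/8$ for $j > -2q$.
The likelihood equations give $0 \geq (k-s)/8 - s/2$, that is, $s \geq k/5$.
If $\rho \geq 1$, then~\eqref{eq:recurrence} with $i = q$ gives $\sqrt{s} \leq 3\rho^{-q} \sqrt{k}$.
So in all cases $\rho^{2i} \leq 45$ for $1 \leq i \leq q$.
For these $i$, \eqref{eq:recurrence} and the Cauchy--Schwarz inequality yield $y_1^2 \leq (4 \cdot 45 + 45^2)(y_{1-i}^2 + y_{1-2i}^2)$.
Averaging over $i$ gives $y_1^2 \leq 2205 \cdot 2k/q < 266^2$.
\end{proof}

The windows excluded in (i) are those comparable to $1/\sin\theta$.
Whatever $\theta$ is, they include only a bounded number of powers of two.
A window drawn on a logarithmic scale therefore avoids them with high probability.

\begin{theorem} \label{thm:calibration}
Let $z > \sqrt{2}$ and $\eta > 0$.
There is $J_0$, depending only on $z$ and $\eta$, with the following property.
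Take any regular kernel, any $f$ with admissible blocks, and any $J \geq J_0$.
Draw $k$ uniformly from $\{2, 4, \ldots, 2^J\}$, independently of $(a,n)$, and estimate $\sigma$ and $\lambda$ by minimising~\eqref{eq:reml}.
Then there is $h > 0$ such that, for all large $N$,
\begin{equation} \label{eq:coverage}
  \Prob \Bigl( \lvert f(x) - T_{n,a}(x) \rvert \leq z P_{n,a}(x,x)^{1/2} \ \text{ for all } x \text{ with } \lvert x - a \rvert \leq h \Bigr) \geq 1 - \eta
\end{equation}
and
\begin{equation} \label{eq:mean-square}
  \sup_{0 < \lvert u \rvert \leq h} \Bigl\lvert \E \bigl[ \min\{ Z(a+u), z \}^2 \bigr] - 1 \Bigr\rvert \leq \eta.
\end{equation}
If instead the window is any fixed $k \geq 4$, then~\eqref{eq:coverage} holds with the absolute constant $z = 300$.
\end{theorem}

\begin{proof}
Take $\epsilon > 0$ with $(1+\epsilon)(\sqrt{2} + 2\epsilon) \leq z$.
Let $B$ be given by Lemma~\ref{lem:zeta}(i) for the tolerance $\epsilon$, and choose $J_0 \geq (1 + 2\log_2 B)/\epsilon$.
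For each $\theta$, at most $1 + 2\log_2 B$ powers of two satisfy $k\sin\theta \in [1/B, B]$.
In every limit from Theorem~\ref{thm:universal} the phase is uniform and independent of $\theta$.
Consequently, in every such limit,
\[
  \Prob(\lvert \zeta_k - \bar\zeta_k \rvert > \epsilon) \leq 2\epsilon, \qquad \bar\zeta_k \leq \sqrt{2}, \qquad \E \bar\zeta_k^2 = 1.
\]
Applying Theorem~\ref{thm:score} to each of the $J$ windows, we get
\[
  \limsup_{N \to \infty} \Prob(Z_0 \geq \sqrt{2} + 2\epsilon) \leq 2\epsilon \quad \text{ and } \quad \limsup_{N \to \infty} \bigl\lvert \E[\min\{Z_0, z\}^2] - 1 \bigr\rvert \leq 2z\epsilon + 2z^2\epsilon.
\]
By~\eqref{eq:local}, there is $h > 0$ such that for all large $N$, with probability at least $1 - \epsilon$, we have $\lvert Z(x)/Z_0 - 1 \rvert \leq \epsilon$ whenever $0 < \lvert x-a \rvert \leq h$.
The probability in~\eqref{eq:coverage} is then at least $1 - 4\epsilon$ for large $N$, and the left side of~\eqref{eq:mean-square} is $O(z^2\epsilon)$ with an absolute constant.
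Choose $\epsilon$ small in terms of $z$ and $\eta$.
The last claim follows in the same way from Lemma~\ref{lem:zeta}(ii).
\end{proof}

The threshold $\sqrt{2}$ corresponds to a credible level of about $84.3\%$, so~\eqref{eq:coverage} applies to the usual 95\% band with no inflation.
By~\eqref{eq:mean-square}, this coverage is not obtained by overestimating the error.
The truncation there is active with probability at most $\eta$.
We have not tried to optimise the constant $300$.

\section{Functions of Several Variables} \label{sec:multi}

For a function on $\R^d$, the Taylor remainder at $a + tv$ is the remainder of the univariate function $t \mapsto f(a + tv)$.
Its derivatives $\partial_v^p f(a)$, $p \leq n$, can be computed from the partial derivatives of order at most $n$ at $a$.
We may therefore estimate $\sigma$ and $\lambda$ separately in each direction without collecting further data.

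\begin{theorem} \label{thm:multi}
Let $f$ be real-analytic in a neighbourhood of a closed cube $Q \subset \R^d$, and suppose that it does not extend to an entire function on $\CC^d$.
Let $a$, $v$ and $n$ be independent and uniform on $Q$, on the unit sphere and on $\{0, \ldots, N-1\}$.
Then, along some infinite set of $N$, the conclusions of Theorems~\ref{thm:universal}, \ref{thm:fixed}, \ref{thm:score} and~\ref{thm:calibration} hold for the expansion of $t \mapsto f(a + tv)$ at $t = 0$, under the same assumptions on the kernel.
\end{theorem}

\begin{proof}
Those proofs use the law of the expansion point in two ways.
One is that a translation by $s/N$ changes it by $O(1/N)$ in total variation, which remains true for $a \mapsto a + sv/N$.
The other is~\eqref{eq:tight}, which we now verify with a constant independent of $N$.

Let $Q' = Q + [-\delta,\delta]^d$ with $\delta$ small, and put $G_N(a,v) = \partial_v^N f(a)/N!$.
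There is $K > 1$ such that $\lvert G_N \rvert \leq K^N$ on a fixed complex neighbourhood of $Q' \times [-1,1]^d$.
As $f$ is not entire, after increasing $K$ we have $\max_{Q' \times [-1,1]^d} \lvert G_N \rvert \geq K^{-N}$ for infinitely many $N$.
The first bound of Lemma~\ref{lem:logder} implies that the mean of $-\log \lvert g \rvert$ over an interval is at most $C(1 - \log \lvert g(t_0) \rvert)$ for any point $t_0$ of the interval.
Apply this to $K^{-N} G_N$ in each of the $2d$ variables in turn, starting from a maximiser.
We find that the mean of $\log(K^N/\lvert G_N \rvert)$ over $Q' \times [-1,1]^d$ is $O(N)$.
By homogeneity in $v$, the same holds when $v$ is uniform on the sphere.

For $a' \in Q'$, the function $t \mapsto f(a' + tv)$ satisfies~\eqref{eq:admissible} on $I = [-\delta,\delta]$ with $M = 0$ and
\[
  \log A = O(1) + N^{-1} \log \bigl( K^N/\lvert G_N(a',v) \rvert \bigr).
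\]
This quantity has bounded mean when $a'$ is uniform on $Q'$.
The bounds of Lemma~\ref{lem:tight} are linear in $\log A$, so we may average them over $(a',v)$.
This proves~\eqref{eq:tight} for the expansion point $a' + tv$ with $t$ uniform on $I$.
Given $v$, this point has the constant density $1/\operatorname{vol}(Q')$ on $Q$.
Hence~\eqref{eq:tight} also holds, with a larger constant, for a uniform point of $Q$.
\end{proof}

\section{Two Examples} \label{sec:examples}

The first example shows that the threshold $\sqrt{2}$ in Theorem~\ref{thm:calibration} is sharp.
Runge's function $f(x) = 1/(1+x^2)$ has
\[
  f^{(p)}(a) = p! \, \frac{\sin((p+1)\theta)}{(1+a^2)^{(p+1)/2}}, \quad \text{ where } \quad \theta = \frac{\pi}{2} + \arctan a.
\]
Here $\sin\theta$ is bounded away from zero on $I$.
As $k \to \infty$, the limit law of $Z_0$ therefore tends to that of $\sqrt{2} \lvert \cos\varphi \rvert$.
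For $z < \sqrt{2}$ the coverage tends to $\frac{2}{\pi} \arcsin(z/\sqrt{2})$, which is less than one.
A single real pole outside $I$ gives $\theta \in \{0,\pi\}$ and the other limit, $Z_0 \to 1$.
These two elementary functions already display every limit that can arise, up to mixing over $\theta$.
The same holds, for instance, for $\sum_p \pm x^p$ on $[-\frac12, \frac12]$ with \emph{every} choice of signs, for which~\eqref{eq:admissible} holds with $M = 0$ and all $N$.

The second example shows that functions of exponential type have to be left out of Theorem~\ref{thm:blocks}.
Take $f(x) = \cosh x + \cos x$ and the Bessel kernel.
The sequence $f^{(p)}(a)$ has period four, and one period tends to $(2,0,0,0)$ as $a \to 0$.
The argument for~\eqref{eq:stability} applies to $w_j = f^{(n+j)}(a)^2$, with $c$ the mean over a period and $\epsilon = O(1/k)$.
If $I$ is a short interval around zero, $k$ is large and $n+1$ is divisible by four, then $Z_0$ is close to $2$.
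The 95\% band thus fails for a quarter of the orders in every long block.

\section{Conclusion}

The Taylor coefficients of a non-entire analytic function can be prescribed almost freely at one point, but at a typical point and order they are asymptotically a geometric sequence times a cosine.
For this reason the variance of the probabilistic Taylor expansion is a calibrated estimate of the squared error, provided that both parameters are fitted to the highest derivatives.

Three limitations remain.
The ergodic argument gives no rate of convergence in $N$.
The radius $h$ does not shrink with the order, but it depends on $f$.
In several variables we estimate the parameters direction by direction, and we do not know whether a single multivariate Taylor kernel can be calibrated in all directions at once.

\begin{thebibliography}{99}

\bibitem[Berry(2005)]{Berry2005}
M.~V. Berry.
Universal oscillations of high derivatives.
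\emph{Proceedings of the Royal Society A}, 461:1735--1751, 2005.

\bibitem[Cacciari \& Houdeau(2011)]{Cacciari2011}
M.~Cacciari and N.~Houdeau.
Meaningful characterisation of perturbative theoretical uncertainties.
arXiv:1105.5152, 2011.

\bibitem[Campbell et~al.(2024)]{Campbell2024}
A.~Campbell, S.~O'Rourke, and D.~Renfrew.
Universality for roots of derivatives of entire functions via finite free probability.
Preprint, 2024.

\bibitem[Corliss \& Chang(1982)]{Corliss1982}
G.~Corliss and Y.~F. Chang.
Solving ordinary differential equations using Taylor series.
\emph{ACM Transactions on Mathematical Software}, 8:114--144, 1982.

\bibitem[Farmer \& Rhoades(2005)]{FarmerRhoades2005}
D.~W. Farmer and R.~C. Rhoades.
Differentiation evens out zero spacings.
\emph{Transactions of the American Mathematical Society}, 357:3789--3811, 2005.

\bibitem[Furstenberg(1977)]{Furstenberg1977}
H.~Furstenberg.
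Ergodic behavior of diagonal measures and a theorem of Szemer\'edi on arithmetic progressions.
\emph{Journal d'Analyse Math\'ematique}, 31:204--256, 1977.

\bibitem[Garnett(2007)]{Garnett2007}
J.~B. Garnett.
\emph{Bounded Analytic Functions}.
Springer, revised first edition, 2007.

\bibitem[Karvonen \& Oates(2026)]{KarvonenOates2026}
T.~Karvonen and C.~J. Oates.
Why not to use the Gaussian kernel.
arXiv:2608.26974, 2026.

\bibitem[Karvonen et~al.(2020)]{Karvonen2020}
T.~Karvonen, G.~Wynne, F.~Tronarp, C.~J. Oates, and S.~S\"arkk\"a.
Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions.
\emph{SIAM/ASA Journal on Uncertainty Quantification}, 8:926--958, 2020.

\bibitem[Karvonen et~al.(2021)]{KCTS}
T.~Karvonen, J.~Cockayne, F.~Tronarp, and S.~S\"arkk\"a.
A probabilistic Taylor expansion with Gaussian processes.
arXiv:2102.00877, 2021.

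\bibitem[Ki(2006)]{Ki2006}
H.~Ki.
The Riemann $\Xi$-function under repeated differentiation.
\emph{Journal of Number Theory}, 120:120--131, 2006.

\bibitem[Macintyre \& Fuchs(1940)]{Macintyre1940}
A.~J. Macintyre and W.~H.~J. Fuchs.
Inequalities for the logarithmic derivatives of a polynomial.
\emph{Journal of the London Mathematical Society}, 15:162--168, 1940.

\bibitem[Mercer \& Roberts(1990)]{Mercer1990}
G.~N. Mercer and A.~J. Roberts.
A centre manifold description of contaminant dispersion in channels with varying flow properties.
\emph{SIAM Journal on Applied Mathematics}, 50:1547--1565, 1990.

\bibitem[Naslidnyk et~al.(2023)]{Naslidnyk2023}
M.~Naslidnyk, M.~Kanagawa, T.~Karvonen, and M.~Mahsereci.
Comparing scale parameter estimators for Gaussian process interpolation with the Brownian motion prior: Leave-one-out cross validation and maximum likelihood.
arXiv:2307.07466, 2023.

\bibitem[Patterson \& Thompson(1971)]{Patterson1971}
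H.~D. Patterson and R.~Thompson.
Recovery of inter-block information when block sizes are unequal.
\emph{Biometrika}, 58:545--554, 1971.

\bibitem[Pemantle \& Subramanian(2017)]{Pemantle2017}
R.~Pemantle and S.~Subramanian.
Zeros of a random analytic function approach perfect spacing under repeated differentiation.
\emph{Transactions of the American Mathematical Society}, 369:8743--8764, 2017.

\bibitem[P\'olya(1922)]{Polya1922}
G.~P\'olya.
\"Uber die Nullstellen sukzessiver Derivierten.
\emph{Mathematische Zeitschrift}, 12:36--60, 1922.

\bibitem[Pramanick \& Karvonen(2026)]{Pramanick2026}
S.~Pramanick and T.~Karvonen.
Lengthscale estimation for the Gaussian kernel and deterministic response functions.
arXiv:2611.13930, 2026.

\bibitem[Qaqish et~al.(2026)]{Qaqish2026}
A.~Qaqish, S.~Banerjee, and D.~Li.
Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel.
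arXiv:2610.10080, 2026.

\bibitem[Stuart(1997)]{Stuart1997}
A.~M. Stuart.
Probabilistic and deterministic convergence proofs for software for initial value problems.
\emph{Numerical Algorithms}, 14:227--260, 1997.

\bibitem[Szab\'o et~al.(2015)]{Szabo2015}
B.~Szab\'o, A.~W. van~der Vaart, and J.~H. van Zanten.
Frequentist coverage of adaptive nonparametric Bayesian credible sets.
\emph{The Annals of Statistics}, 43:1391--1428, 2015.

\bibitem[Wang(2021)]{Wang2021}
W.~Wang.
On the inference of applying Gaussian process modeling to a deterministic function.
\emph{Electronic Journal of Statistics}, 15:5014--5066, 2021.

\bibitem[Xu \& Stein(2017)]{XuStein2017}
W.~Xu and M.~L. Stein.
Maximum likelihood estimation for a smooth Gaussian random field model.
\emph{SIAM/ASA Journal on Uncertainty Quantification}, 5:138--175, 2017.

\end{thebibliography}

\end{document}
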